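\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ve}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gc}{\Gamma_{\mathrm{coh}}}

\title{A Short Proof of the Throughput Guarantee for\\ LP-Based Scheduling in a Quantum Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Srikant's LP-based scheduling algorithm for a quantum switch with two-party requests, finite memories, Bernoulli entanglement generation and independent decoherence. For i.i.d.\ request arrivals of finite variance, he showed that the algorithm, run with long enough frames, stabilizes a fraction of the capacity region called the coherence factor. His proof combines a coupling with a mixing bound for the joint state of all memories, uniform over schedules. We give a shorter proof of the same theorem that needs neither. A one-slot inequality shows that, throughout a frame, each memory is empty with no greater probability than a fixed single-node chain started empty. The theorem then follows from a union bound and a quadratic drift calculation. For generation and decoherence probabilities in $(0,1)$, the method also gives an explicit frame length that does not grow with the size of the switch, and a short proof, with explicit constants, that the guarantee converges exponentially fast in the buffer size.
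\end{abstract}

\section{Introduction}

A quantum switch stores entangled qubits and consumes them in pairs to connect its users. The qubits are generated at random, the memories that hold them are small, and they decohere while they wait. Whether a scheduled request can actually be served therefore depends on earlier scheduling decisions. This dependence is the main obstacle in proving that a scheduling algorithm is stable.

Stability under decoherence was analyzed for particular topologies in \cite{ZJM}. For a general class of systems that includes quantum switches, \cite{BVW} identifies the capacity region and attains it by solving a Markov decision process on the joint state of the memories. Since that state space is exponentially large, Srikant \cite{Srikant} proposed a polynomial-time alternative: solve a linear program once per frame of $T$ slots, and sample matchings from its solution. The main theorem of \cite{Srikant} (Theorem~1 there) is a Lyapunov drift inequality. It shows that this algorithm stabilizes a fraction $\Gc$ of the capacity region, where $\Gc$ is computed from single-node \emph{reference chains}.

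The only earlier proof that we know of is the one in \cite{Srikant}. It passes through the steady state of the whole switch. A Doeblin bound shows that the vector of buffer contents mixes, uniformly over all LP solutions. A coupling compares the resulting stationary distribution with the reference chains. The stationary estimate is then carried back to a finite frame, and the error from doing so is tracked through the drift calculation.

Our observation is that this passage can be skipped, by making the comparison \emph{before} letting time grow. The reference chains do not depend on the schedule, so once the comparison is made, there is no uniformity left to prove.

The tools that we use are classical. Quadratic drift arguments for scheduling go back to \cite{TE}, and the multi-slot queue inequality used below is standard; see \cite{GNT}. The comparison of a process with a monotone Markov chain by induction on time is due to Kalmykov \cite{Kalmykov} and Daley \cite{Daley}; see also \cite{OBrien}. Single-queue comparisons have also been used, in steady state, to analyze LP-based policies for perishable goods \cite{KSSW}. From \cite{Srikant} we take the reference chain, the union bound over the two ends of an edge, and the comparison of the LP with the capacity region. We prove each of the facts that we need from these sources.

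Our contributions, all for the model of Section~\ref{sec:model}, are the following.
\begin{itemize}
\item We prove the main theorem of \cite{Srikant} for the same algorithm, Lyapunov function and constant $\Gc$ (Theorem~\ref{thm:main}). The whole argument is in Section~\ref{sec:throughput}. It uses no coupling of sample paths and no mixing estimate, and it never examines the joint distribution of the memories under the algorithm.
\item We show that a frame length of order $\tau(1+\epsilon)/(\epsilon\Gc)$ suffices, where $\epsilon$ is the slack in the arrival rates and $\tau$ is at most the largest mean coherence time (Proposition~\ref{prop:frame}). The frame length obtained from the Doeblin bound is exponential in the total memory size.
\item We give a short proof of the second theorem of \cite{Srikant}, on exponential convergence in the buffer size, with explicit constants (Theorem~\ref{thm:buffer}).
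\end{itemize}

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of \cite{Srikant}. The switch is a finite graph $G=(V,E)$. At the start of slot $t$, node $v$ holds $L_v(t)\in\{0,\dots,B_v\}$ entanglements, where $1\le B_v<\infty$, and edge $e$ holds $R_e(t)\in\mathbb Z_+$ requests. A slot has four phases.
\begin{enumerate}
\item \textit{Schedule:} A matching $M(t)$ of $G$ is selected.
\item \textit{Service:} An edge $e=(u,v)\in M(t)$ is served if $R_e(t)$, $L_u(t)$ and $L_v(t)$ are all positive. Each of the three then decreases by one.
\item \textit{Decoherence:} Each entanglement still at $v$ is lost independently with probability $\mu_v$.
\item \textit{Arrivals:} Node $v$ receives $Y_v(t)\sim\mathrm{Bernoulli}(\lambda_v)$ entanglements, and rejects the arrival if its buffer is full. Edge $e$ receives $A_e(t)$ requests.
\end{enumerate}
The $A_e(t)$ are i.i.d.\ over time, with mean $\nu_e$ and variance $\sigma_e^2<\infty$. Decoherence, entanglement arrivals and request arrivals use randomness that is independent of everything earlier and of each other. As in the proofs of \cite{Srikant}, we assume $\lambda_v,\mu_v\in(0,1)$.

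The capacity region is defined as in \cite{BVW,Srikant}. A \emph{request-agnostic policy} draws $M(t)$ from a distribution that depends only on $\mathbf L(t)$. Run such a policy with requests always present and with $\mathbf L$ stationary, and let $s_e$ be the probability that $e$ is served in a slot. Then
\[
\mathcal C=\{\boldsymbol\nu:\ \text{some request-agnostic policy has } s_e>\nu_e \text{ for all } e\in E\}.
\]

\section{The LP-Based Algorithm and Its Achievable Throughput}

\subsection{The Algorithm}\label{sec:alg}

Let $Co(\mathcal M)$ be the convex hull of the indicator vectors of the matchings of $G$, including the empty matching, and put
\[
\mathcal X=\Big\{\mathbf x\in Co(\mathcal M):\ \sum_{e\ni v}x_e\le\lambda_v\ \text{ for all } v\in V\Big\}.
\]
In \cite{Srikant}, the condition $\mathbf x\in Co(\mathcal M)$ is written as $\mathbf x\ge0$ together with $\sum_{e\subseteq S}x_e\le(|S|-1)/2$ for all odd sets $S\subseteq V$. Since $\lambda_v\le 1$, this gives the same set $\mathcal X$, by Edmonds' description of the matching polytope \cite{Edmonds}.

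\paragraph{Scheduling Algorithm \cite{Srikant}.} At each time $kT$, find a maximizer $\mathbf x$ of $\sum_e R_e(kT)x_e$ over $\mathcal X$, and a distribution on matchings under which each edge $e$ appears with probability $x_e$. In each of the slots $kT,\dots,kT+T-1$, draw a fresh matching from this distribution.

\subsection{Achievable Throughput}\label{sec:throughput}

The \emph{reference chain} of node $u$ describes its buffer in isolation, with a service attempted in each slot with probability $\lambda_u$. For a function $f$ on $\{0,\dots,B_u\}$, its transition matrix $P_u$ acts by
\begin{equation}\label{eq:kernel}
P_uf(i)=(1-\lambda_u)\bar f(i)+\lambda_u\bar f\big((i-1)^+\big),
\qquad
\bar f(j):=\EE f\big(\min\{B_u,\ \mathrm{Binom}(j,1-\mu_u)+Y\}\big),
\end{equation}
where $Y\sim\mathrm{Bernoulli}(\lambda_u)$ is independent of the binomial variable. Thus $\bar f(j)$ is the mean of $f$ at the start of the next slot when $j$ entanglements remain after service. The chain is finite and irreducible, so it has a unique stationary distribution $\pi_u$. The availability and the coherence factor of \cite{Srikant} are
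\[
C_u=1-\pi_u(0),\qquad \Gc=\min_{(u,v)\in E}(C_u+C_v-1)^+ .
\]
We will work with their counterparts for one frame, started from an empty buffer:
\[
C_{u,T}=1-\frac1T\sum_{t=0}^{T-1}P_u^t(0,0),\qquad \Gamma_T=\min_{(u,v)\in E}(C_{u,T}+C_{v,T}-1)^+ .
\]
The probability vectors $\alpha_T=\frac1T\sum_{t<T}P_u^t(0,\cdot)$ satisfy $\|\alpha_TP_u-\alpha_T\|_1\le2/T$, because the sum telescopes. Every limit point of $(\alpha_T)$ is therefore stationary and equals $\pi_u$. Hence
\begin{equation}\label{eq:limit}
\Gamma_T\to\Gc\qquad\text{as }T\to\infty .
\end{equation}

In the lemma and in the two proofs that follow, we fix a frame and count time from its start. The symbols $\PP$ and $\EE$ are conditional on everything that precedes the first draw of a matching in the frame. In particular, $\mathbf L(0)$, $\mathbf R(0)$ and $\mathbf x$ are constants.

\begin{lemma}[Availability Within a Frame]\label{lem:compare}
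For every node $u$ and every $0\le t<T$,
\[
\PP(L_u(t)=0)\le P_u^t(0,0).
\]
\end{lemma}

\begin{proof}
Let $f$ be nonincreasing. An extra trial cannot decrease a binomial count, so $\bar f$ is nonincreasing, and by \eqref{eq:kernel} so is $P_uf$.

Condition on the history $\mathcal F_r$ of the whole switch at the start of a slot $r$ of the frame, and write $i=L_u(r)$. Service removes at most one entanglement from $u$, and does so only if $M(r)$ covers $u$. The conditional probability $a$ of a removal thus satisfies $a\le\sum_{e\ni u}x_e\le\lambda_u$. Since $\bar f((i-1)^+)\ge\bar f(i)$,
\[
\EE\big[f(L_u(r+1))\mid\mathcal F_r\big]=(1-a)\bar f(i)+a\bar f\big((i-1)^+\big)\le P_uf(i).
\]
Applying this to the nonincreasing functions $f,P_uf,P_u^2f,\dots$ in turn gives
\[
\EE f(L_u(t))\le\EE\, P_uf(L_u(t-1))\le\dots\le P_u^tf(L_u(0))\le P_u^tf(0).
\]
Now take $f(i)=\one\{i=0\}$.
\end{proof}

\begin{theorem}\label{thm:main}
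Suppose that $\Gc>0$, $\epsilon>0$ and $\frac{1+\epsilon}{\Gc}\boldsymbol\nu\in\mathcal C$. Run the algorithm of Section~\ref{sec:alg} with any frame length $T$ such that $\Gamma_T>\Gc/(1+\epsilon)$; by \eqref{eq:limit}, every sufficiently large $T$ qualifies. Let $\ve(\mathbf R)=\frac12\sum_eR_e^2$. Then there is a finite set $\mathcal B$ such that, for all $k\ge0$,
\[
\EE\big[\ve(\mathbf R((k+1)T))-\ve(\mathbf R(kT))\ \big|\ \mathbf L(kT),\mathbf R(kT)\big]\le-1
\qquad\text{whenever }\mathbf R(kT)\notin\mathcal B .
\]
\end{theorem}

\begin{proof}
Write $R_e=R_e(0)$ for the queue lengths at the start of the frame, and $W=\sum_eR_ex_e$ for the value of the LP.

\medskip
\textit{Step 1: Service opportunities.}
For $e=(u,v)$, let $N_e\le T$ be the number of slots of the frame in which $e\in M(t)$, $L_u(t)>0$ and $L_v(t)>0$. The matching $M(t)$ is independent of $\mathbf L(t)$. By the union bound and Lemma~\ref{lem:compare},
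\begin{equation}\label{eq:service}
\EE N_e\ge x_e\sum_{t=0}^{T-1}\big(1-P_u^t(0,0)-P_v^t(0,0)\big)\ge T\,\Gamma_T\,x_e .
\end{equation}

\textit{Step 2: The value of the LP.}
Let $\mathbf s$ be the service rates of a request-agnostic policy with $\mathbf s\ge\frac{1+\epsilon}{\Gc}\boldsymbol\nu$. The edges that it serves in a slot form a matching, so $\mathbf s\in Co(\mathcal M)$. In stationarity, $L_v$ has mean increment zero, and this mean increment is at most $\lambda_v-\sum_{e\ni v}s_e$. Hence $\mathbf s\in\mathcal X$. The set $\mathcal X$ also contains each vector that equals $\lambda_{\min}:=\min_v\lambda_v$ on one edge and zero elsewhere. Since $\mathbf x$ is optimal,
\begin{equation}\label{eq:value}
W\ge\frac{1+\epsilon}{\Gc}\sum_eR_e\nu_e
\qquad\text{and}\qquad
W\ge\lambda_{\min}\max_eR_e .
\end{equation}

\textit{Step 3: The drift.}
Let $\bar A_e$ be the number of requests that arrive at $e$ during the frame. Either all $N_e$ opportunities are used, or the queue is empty at some time in the frame. In both cases $R_e(T)\le(R_e-N_e)^++\bar A_e$. Squaring gives
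\[
R_e(T)^2-R_e^2\le2R_e(\bar A_e-N_e)+T^2+\bar A_e^{\,2}.
\]
Put $K=\frac12\sum_e(T^2+T\sigma_e^2+T^2\nu_e^2)$ and $\gamma=\Gamma_T-\Gc/(1+\epsilon)>0$. By \eqref{eq:service} and \eqref{eq:value},
\[
\EE\,\ve(\mathbf R(T))-\ve(\mathbf R)
\le K+T\sum_eR_e\nu_e-T\Gamma_TW
\le K-\gamma TW
\le K-\gamma T\lambda_{\min}\max_eR_e .
\]
The right side depends only on $\mathbf R$. It is at most $-1$ outside the finite set
\[
\mathcal B=\big\{\mathbf R\in\mathbb Z_+^E:\ \gamma T\lambda_{\min}\max_eR_e\le K+1\big\}.\qedhere
\]
\end{proof}

This is Theorem~1 of \cite{Srikant}, with $\delta=1$ and with any sufficiently large $T$ as $T_\epsilon$.

The argument also settles two points that need extra care in the original proof. First, an edge with no waiting request consumes no entanglement, so $\mathbf L$ alone need not be a Markov chain within a frame, although the mixing step treats it as one. Lemma~\ref{lem:compare} allows the removal probability to depend on the entire history. Second, the last step of the original proof obtains negative drift only from edges with $\nu_e>0$. The second inequality in \eqref{eq:value} covers all edges.

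\section{Frame Length and Throughput as Functions of Switch Parameters}

The proof of Theorem~\ref{thm:main} is complete, and this section is not needed for it. We now combine the monotonicity used in Lemma~\ref{lem:compare} with a balance identity to answer two quantitative questions: how long a frame should be, and how much availability is lost to a finite buffer.

Fix a node and drop its subscript. Let $Z(t)$ be its reference chain with $Z(0)=0$, and let $m_t=\EE Z(t)$. Since $m_{t+1}\le(1-\mu)m_t+\lambda$, we have
\begin{equation}\label{eq:mean}
m_t\le\min\{B,\lambda/\mu\}\qquad\text{for all }t.
\end{equation}
In a slot that begins in state $i$, on average $\lambda$ entanglements arrive, $\lambda\one\{i>0\}$ are served, and $d(i):=\mu(i-\lambda)^+$ decohere. An arrival is rejected exactly when $i=B$, no service is attempted, and all $B$ entanglements survive. Therefore
\begin{equation}\label{eq:balance}
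\EE[Z(t+1)-Z(t)\mid Z(t)=i]=\lambda\one\{i=0\}-h(i),
\qquad
h(i):=d(i)+\lambda(1-\lambda)(1-\mu)^B\one\{i=B\}.
\end{equation}
The mean loss $h$ is nondecreasing on $\{0,\dots,B\}$. Writing $\pi h=\sum_i\pi(i)h(i)$ and averaging \eqref{eq:balance} over $\pi$, we get
\begin{equation}\label{eq:stat}
\lambda\,\pi(0)=\pi h .
\end{equation}

We begin with the frame length.

\begin{proposition}\label{prop:frame}
Let $\tau=\max_v\min\{B_v/\lambda_v,\,1/\mu_v\}$. Then $\Gamma_T\ge\Gc-2\tau/T$ for all $T\ge1$. In particular, under the hypotheses of Theorem~\ref{thm:main}, its conclusion holds for every frame length
\[
T>\frac{2(1+\epsilon)\,\tau}{\epsilon\,\Gc}.
\]
\end{proposition}

\begin{proof}
The matrix $P$ preserves monotonicity, as shown in the proof of Lemma~\ref{lem:compare}, so $P^th$ is nondecreasing. Hence $P^th(0)\le\pi P^th=\pi h=\lambda\pi(0)$. By \eqref{eq:balance},
\[
m_{t+1}-m_t=\lambda P^t(0,0)-P^th(0)\ge\lambda\big(P^t(0,0)-\pi(0)\big).
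\]
Summing over $0\le t<T$ and using \eqref{eq:mean} gives $T(C_u-C_{u,T})\le m_T/\lambda\le\tau$ for the node $u$ under consideration. Apply this at both ends of each edge.
\end{proof}

For comparison, the proof in \cite{Srikant} takes $T>C'/(\epsilon\nu_{\min})$, where $\nu_{\min}$ is the smallest positive arrival rate. The value of $C'$ obtained by summing its Doeblin bound is $\prod_v(1-\lambda_v)^{-1}\mu_v^{-B_v}$.

Next, we vary the buffer size. Write $P_B$, $\pi^B$ and $C^B=1-\pi^B(0)$ for the quantities with buffer size $B\in\{1,2,\dots,\infty\}$. Each of these chains is irreducible and aperiodic. For $B=\infty$, the bound \eqref{eq:mean} still holds and prevents $P_\infty^t(0,j)$ from tending to zero for all $j$, so this chain is positive recurrent too. Thus $P_B^t(0,\cdot)\to\pi^B$ in every case. By \eqref{eq:mean} and Fatou's lemma, $\pi^\infty$ has finite mean, so \eqref{eq:stat} holds for $B=\infty$ with $h=d$.

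The next result contains Proposition~1 and Theorem~2 of \cite{Srikant}. The latter is proved there using regeneration cycles and exponential bounds on hitting times.

\begin{theorem}[Explicit Rate in $B$]\label{thm:buffer}
For $\lambda,\mu\in(0,1)$, the availability $C^B$ is nondecreasing in $B$, and
\[
0\le C^\infty-C^B\le(1-\lambda)(1-\mu)^B\qquad\text{for all }B\ge1 .
\]
\end{theorem}

\begin{proof}
\textit{Step 1: Monotonicity.}
Formula \eqref{eq:kernel} defines $P_Bf(i)$ for all $i\in\mathbb Z_+$. Let $B\le B'\le\infty$, and let $f$ be bounded and nonincreasing on $\mathbb Z_+$. Then $P_Bf$ is nonincreasing and $P_{B'}f\le P_Bf$. If $P_{B'}^tf\le P_B^tf$, then $P_{B'}^{t+1}f\le P_{B'}P_B^tf\le P_B^{t+1}f$, so this inequality holds for all $t$. Evaluating it at $0$ and letting $t\to\infty$ gives $\pi^{B'}f\le\pi^Bf$. The choice $f(i)=\one\{i=0\}$ shows that $C^B\le C^{B'}$. The choice $f=-\min\{d,d(B)\}$, with $B$ finite and $B'=\infty$, shows that $\pi^Bd\le\pi^\infty d$.

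\medskip
\textit{Step 2: Balance.}
Subtracting \eqref{eq:stat} for the two buffer sizes,
\[
\lambda(C^\infty-C^B)=\pi^Bd-\pi^\infty d+\lambda(1-\lambda)(1-\mu)^B\,\pi^B(B)\le\lambda(1-\lambda)(1-\mu)^B.\qedhere
\]
\end{proof}

\section{Conclusion}

The throughput guarantee of \cite{Srikant} can be proved without studying the steady state of the switch under the algorithm. It is enough to know that each memory is drained, in each slot, with conditional probability at most its generation rate. The same monotonicity, together with a balance identity, bounds the frame length and the effect of a finite buffer. Step~1 of the proof of Theorem~\ref{thm:main} relies on the schedule distribution being fixed during a frame. We have not determined whether the full fraction $\Gc$ is still guaranteed when the LP is solved again in every slot.

\end{document}
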